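\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{Separating the Components of the Quadratic Numerical Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

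\begin{document}

\maketitle

\begin{abstract}
It is asked whether the two components of a disconnected quadratic numerical range can always be separated by a straight line. For real matrices whose diagonal blocks have size at least two the answer is yes, and disconnectedness is shown to be equivalent to a matrix inequality. For complex matrices the answer is no, and as the dimension grows not even algebraic curves of bounded degree suffice. Nevertheless, the two eigenvalues of each compressed $2\times2$ matrix can always be assigned to their components by comparing them along one fixed direction. In particular, neither component can surround the other.
\end{abstract}

\section{Introduction}

An enclosure of the eigenvalues that falls into two pieces certifies a spectral gap. The quadratic numerical range (QNR) of Langer and Tretter \cite{LangerTretter} can do this. For a block matrix $\A$ acting in $\C^n=\C^{n_1}\oplus\C^{n_2}$ and unit vectors $x\in\C^{n_1}$, $y\in\C^{n_2}$ write
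\begin{equation*}
  \A=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
  M_{x,y}=\begin{bmatrix}a_x&b_{y,x}\\c_{x,y}&d_y\end{bmatrix}
  \coloneqq\begin{bmatrix}\langle Ax,x\rangle&\langle By,x\rangle\\ \langle Cx,y\rangle&\langle Dy,y\rangle\end{bmatrix}.
\end{equation*}
The QNR $W^2(\A)$ is the union of the spectra of all $M_{x,y}$. It is compact, contains the spectrum of $\A$ and has one or two connected components, see \cite{LMMT,Tretter}. If there are two, we say that it \emph{splits}. This is the situation in which the block diagonalization theory of \cite{LMMT} is set.

In \cite{JVW} Jacob, Vorberg and Wyss gave an algorithm for computing the QNR. It takes an angle $\alpha$ as input and sorts the two eigenvalues of each $M_{x,y}$ by the value of $\Re(\e^{\iu\alpha}\lambda)$. They observe that a suitable $\alpha$ recovers the two components, and that one branch of the square root then describes both of them, \emph{provided that the components can be separated by a straight line} \cite[Remark~2.4 and Section~3.1]{JVW}. The components need not be convex, which leads to the question studied here: is this proviso automatically satisfied, and if not, is it needed?

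We show that it is automatic for real matrices with $n_1,n_2\geq2$. For these the QNR splits if and only if $\Re\big(\diag(I,-tI)(\A-\mu)\big)$ is definite for some $t>0$ and $\mu\in\R$, and this inequality also gives the exact distance between the components. A similar criterion holds for the direct sum of any complex block matrix with itself. In general, however, the proviso fails, already for a complex $4\times4$ matrix. In larger dimensions the components can touch a line from opposite sides in any two prescribed disjoint finite sets. Consequently, for every $k$ there is a nonempty open set of complex matrices of size $k+4$ whose QNR has two components that no polynomial of degree at most $k$ separates.

On the other hand, the proviso is never needed: a suitable $\alpha$ exists whenever the QNR splits. This follows from a theorem about the set of all discriminants of the matrices $M_{x,y}$, namely that every point outside of this set is the vertex of a sector that misses it. We bound the length of an interval of suitable angles from below, independently of the dimension and with the optimal order.

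To our knowledge the question has not been treated before. That a matrix inequality of the above type is \emph{sufficient} for a separating line is known: it covers the setting of \cite{LangerTretter} and follows from the inertia theorem \cite{OstrowskiSchneider}, see also the multiplier enclosures of B\"ogli and Marletta \cite[Theorem~4.8]{BoegliMarletta}. We prove its necessity in the two cases mentioned. The separation of roots of operator polynomials was studied by Duffin \cite{Duffin}, Markus and Rodman \cite{MarkusRodman} and Lyubich \cite{Lyubich}, who showed that the absence of multiple roots forces disjoint root zones. These results apply to the QNR when one of $x,y$ is fixed, but the analogue of Lyubich's theorem fails when both vary (Example~\ref{ex:connected}). Recently, Liechti and Tretter \cite{LiechtiTretter} proved that the QNR can have holes. Our results imply that one component never lies in a hole of the other.

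Section~\ref{sect:disc} treats the discriminant and the existence of $\alpha$. Separating lines are obtained in Section~\ref{sect:lines}, and interlocking components are constructed in Section~\ref{sect:interlock}. Section~\ref{sect:examples} contains examples, among them a proof that a QNR which appears connected in a plot in \cite{JVW} is indeed connected.

Our notation is as follows. We put $\langle u,v\rangle=v^*u$ and write $e_j$ for the standard basis vectors. The compact connected set of all pairs of unit vectors $(x,y)\in\C^{n_1}\times\C^{n_2}$ is denoted by $\Sp$. For a square matrix $T$ we set $\Re T=(T+T^*)/2$ and write $W(T)$ for its numerical range; $T>0$ means that $T$ is positive definite. The compact convex set of positive semidefinite $m\times m$ matrices of trace one is denoted by $\Den_m$. A real polynomial in $\Re\lambda$ and $\Im\lambda$ \emph{separates} two subsets of $\C$ if it is positive on one and negative on the other. Separation by a line is the case of degree one.

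\section{The Discriminant Range and the Choice of the Angle}\label{sect:disc}

In this section $\A$ is any complex block matrix. We begin with a known fact, cf.~\cite{LMMT}.

\begin{lemma}\label{lem:one}
If $W^2(\A)$ splits, then every $M_{x,y}$ has exactly one eigenvalue in each component.
\end{lemma}

\begin{proof}
The number of eigenvalues in a given component, counted with multiplicity, is locally constant and hence constant on $\Sp$. It is neither $0$ nor $2$ because both components are nonempty.
\end{proof}

\begin{defi}
The \emph{discriminant range} of $\A$ is
\begin{equation*}
  \Gamma(\A)=\{\Phi(x,y)\mid(x,y)\in\Sp\},\qquad \Phi(x,y)=(a_x-d_y)^2+4b_{y,x}c_{x,y}.
\end{equation*}
An angle $\alpha\in\R$ is \emph{admissible} if the two eigenvalues $\lambda,\tilde\lambda$ of every $M_{x,y}$ satisfy $\Re(\e^{\iu\alpha}\lambda)\neq\Re(\e^{\iu\alpha}\tilde\lambda)$.
\end{defi}

Since $\Phi(x,y)=(\lambda-\tilde\lambda)^2$, the angle $\alpha$ is admissible if and only if
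\begin{equation}\label{eq:adm}
  \e^{2\iu\alpha}\Gamma(\A)\cap(-\infty,0]=\varnothing.
\end{equation}
Splitting gives $0\notin\Gamma(\A)$, and we have to rule out that $\Gamma(\A)$ curls around the origin. To this end we represent it as the image of a convex set under a quadratic polynomial. The next proof adapts the rank reduction technique of semidefinite programming, see \cite{Pataki}, to a nonlinear constraint.

\begin{lemma}\label{lem:pure}
Let $K,L\in\C^{m\times m}$ and $F(X)=(\tr KX)^2+\tr LX$. For every $X\in\Den_m$ there is a unit vector $x\in\C^m$ with $F(xx^*)=F(X)$.
\end{lemma}

\begin{proof}
Suppose that $X$ has rank at least two. It suffices to find a matrix in $\Den_m$ of smaller rank with the same value of $F$. Fix a two-dimensional subspace of $\ran X$ and let $V$ be the three-dimensional real space of Hermitian matrices of trace zero with range in this subspace. For $E\in V$ put $\sigma=\tr KE$ and $\tau=\tr LE$, and let $\sigma_0=\tr KX$. Then
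\begin{equation*}
  \mathcal N\coloneqq\{E\in V\mid F(X+E)=F(X)\}=\{E\in V\mid \tau=-2\sigma_0\sigma-\sigma^2\}.
\end{equation*}
We claim that the connected component of $0$ in $\mathcal N$ is unbounded. If the real-linear map $E\mapsto(\sigma,\tau)$ is not injective, then $\mathcal N$ contains a line through $0$. Otherwise it is an isomorphism of $V$ onto a real hyperplane $\{\Re(\beta_1\sigma+\beta_2\tau)=0\}$ of $\C^2$, where $(\beta_1,\beta_2)\neq0$. Then $E\mapsto\sigma$ maps $\mathcal N$ homeomorphically onto
\begin{equation*}
  \big\{\sigma\in\C\bigm|\Re\big((\beta_1-2\sigma_0\beta_2)\sigma-\beta_2\sigma^2\big)=0\big\}.
\end{equation*}
This set is a line if $\beta_2=0$, and a hyperbola or a pair of crossing lines if $\beta_2\neq0$. All of its components are unbounded, which proves the claim.

The set of $E\in V$ for which $X+E$ is positive definite on $\ran X$ is a bounded open neighborhood of $0$. Its boundary therefore contains some $E\in\mathcal N$. For this $E$ the matrix $X+E$ belongs to $\Den_m$ and has smaller rank than $X$.
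\end{proof}

\begin{prop}\label{prop:mixed}
$\Gamma(\A)$ is the range of the function
\begin{equation*}
  \Psi\colon\Den_{n_1}\times\Den_{n_2}\to\C,\qquad \Psi(X,Y)=(\tr AX-\tr DY)^2+4\tr(XBYC).
\end{equation*}
\end{prop}

\begin{proof}
We have $\Psi(xx^*,yy^*)=\Phi(x,y)$. Conversely, let $(X,Y)$ be given. Lemma~\ref{lem:pure} with $K=A-(\tr DY)I$ and $L=4BYC$ yields $x$ with $\Psi(X,Y)=\Psi(xx^*,Y)$. A second application, with $K=D-a_xI$ and $L=4Cxx^*B$, yields $y$ with $\Psi(xx^*,Y)=\Psi(xx^*,yy^*)$.
\end{proof}

\begin{lemma}\label{lem:arg}
Let $q$ be a complex polynomial of degree at most two with $0<r\leq|q|\leq\rho$ on $[0,1]$, and let $\vartheta$ be a continuous argument of $q$ on $[0,1]$. Then
\begin{equation}\label{eq:arg}
  |\vartheta(1)-\vartheta(0)|\leq2\pi-4\arctan\frac{r}{4\rho}.
\end{equation}
\end{lemma}

\begin{proof}
A zero $z_j$ of $q$ contributes $\pm\gamma_j$ to $\vartheta(1)-\vartheta(0)$, where $\gamma_j\in[0,\pi)$ is the angle under which $[0,1]$ is seen from $z_j$. The right-hand side of \eqref{eq:arg} exceeds $3\pi/2$. We may thus assume that $q(s)=\kappa(s-z_1)(s-z_2)$ with $\gamma_1,\gamma_2>\pi/2$. Then both zeros lie in the disc with diameter $[0,1]$, and $|\Im z_j|\leq\frac12\cot(\gamma_j/2)$ by the inscribed angle theorem. Moreover, $|\kappa|=2|q(0)-2q(\frac12)+q(1)|\leq8\rho$. Hence
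\begin{equation*}
  r\leq|q(\Re z_j)|\leq8\rho\,|\Im z_j|\leq4\rho\tan\frac{\pi-\gamma_j}{2},\qquad j=1,2.
\end{equation*}
So $\gamma_j\leq\pi-2\arctan\frac{r}{4\rho}$, and adding these two bounds gives \eqref{eq:arg}.
\end{proof}

\begin{theo}\label{thm:sector}
Let $w\in\C\setminus\Gamma(\A)$, and let $r$ and $\rho$ be the smallest and the largest distance from $w$ to a point of $\Gamma(\A)$. Then $\Gamma(\A)$ is disjoint from an open sector with vertex $w$ and opening angle $4\arctan\frac{r}{4\rho}$. In particular, $\Gamma(\A)$ has no holes.
\end{theo}

\begin{proof}
By Proposition~\ref{prop:mixed} we have $r\leq|\Psi-w|\leq\rho$ on the convex set $\Den_{n_1}\times\Den_{n_2}$, so $\Psi-w$ has a continuous argument $\vartheta$ there. Along the segment between any two points of this set, $\Psi-w$ is a polynomial of degree at most two. By Lemma~\ref{lem:arg}, all values of $\vartheta$ lie in a closed interval of length $2\pi-4\arctan\frac{r}{4\rho}$. The remaining directions form the required sector.
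\end{proof}

\begin{theo}\label{thm:angle}
Suppose that every $M_{x,y}$ has two distinct eigenvalues, as is the case if $W^2(\A)$ splits. Let $g$ and $G$ be the minimum and the maximum of their distance over $\Sp$. Then there is an open interval of length
\begin{equation}\label{eq:length}
  2\arctan\frac{g^2}{4G^2}
\end{equation}
consisting of admissible angles. For every admissible $\alpha$ the eigenvalues of $M_{x,y}$ are given on all of $\Sp$ by the continuous functions
\begin{equation}\label{eq:branches}
  \lambda_\pm(x,y)=\frac{a_x+d_y}{2}\pm\frac{\e^{-\iu\alpha}}{2}\sqrt{\e^{2\iu\alpha}\Phi(x,y)}
\end{equation}
with the principal square root, and $\Re(\e^{\iu\alpha}\lambda_+(x,y))>\Re(\e^{\iu\alpha}\lambda_-(x,y))$. If $W^2(\A)$ splits, its components are $\lambda_+(\Sp)$ and $\lambda_-(\Sp)$.
\end{theo}

\begin{proof}
Apply Theorem~\ref{thm:sector} with $w=0$, $r=g^2$ and $\rho=G^2$. Condition \eqref{eq:adm} holds whenever $-\e^{-2\iu\alpha}$ lies in the resulting sector, which gives the interval. Under \eqref{eq:adm} the root in \eqref{eq:branches} is continuous and has positive real part. Finally, the sets $\lambda_\pm(\Sp)$ are connected and their union is $W^2(\A)$, so they are the components if there are two.
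\end{proof}

Thus the sorting rule of \cite{JVW} recovers the components for a suitable $\alpha$ whether or not a separating line exists. Example~\ref{ex:sharp} shows that the order $g^2/G^2$ in \eqref{eq:length} is optimal.

\begin{cor}\label{cor:nested}
If $W^2(\A)$ splits, then neither component is contained in the convex hull of the other. Each of them lies in the unbounded component of the complement of the other.
\end{cor}

\begin{proof}
Let $\alpha$ be admissible, $\ell(\lambda)=\Re(\e^{\iu\alpha}\lambda)$ and $W_\pm=\lambda_\pm(\Sp)$. From $\ell\circ\lambda_+>\ell\circ\lambda_-$ we get $\max_{W_+}\ell>\max_{W_-}\ell$ and $\min_{W_-}\ell<\min_{W_+}\ell$. This proves the first assertion. The second follows because $W_+$ and $W_-$ are connected and disjoint.
\end{proof}

\section{Separating Lines}\label{sect:lines}

For $t>0$ let $J_t=\diag(I_{n_1},-tI_{n_2})$. The following sufficient condition is a consequence of the inertia theorem \cite{OstrowskiSchneider}; we include the short argument.

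\begin{prop}\label{prop:lmi}
Suppose that
\begin{equation}\label{eq:lmi}
  \Re\big(J_t(\e^{\iu\alpha}\A-\mu)\big)>0
\end{equation}
for some $\alpha,\mu\in\R$ and $t>0$. Then every $M_{x,y}$ has one eigenvalue strictly on either side of the line $\Re(\e^{\iu\alpha}\lambda)=\mu$. In particular, $W^2(\A)$ splits and this line separates its components.
\end{prop}

\begin{proof}
Let $J=\diag(1,-t)$ and $M=\e^{\iu\alpha}M_{x,y}-\mu$. Compressing \eqref{eq:lmi} to the span of $(x,0)$ and $(0,y)$ gives $\Re(JM)>0$. Hence $M_s=(1-s)M+sJ$ satisfies $\Re(JM_s)>0$ for $s\in[0,1]$. If $M_s\xi=\lambda\xi$ with $\xi\neq0$, then $(\Re\lambda)\langle J\xi,\xi\rangle>0$, so $M_s$ has no eigenvalue on the imaginary axis. Therefore $M_0=M$, like $M_1=J$, has one eigenvalue on either side of it.
\end{proof}

The same conclusion holds if the matrix in \eqref{eq:lmi} is negative definite, as one sees by passing to $\alpha+\pi$ and $-\mu$. We now prove the converse for two classes of matrices.

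\subsection{Real Matrices}

We use the theorem of Finsler and Calabi \cite{Calabi,Finsler}: if two real quadratic forms on $\R^n$, $n\geq3$, have no common zero other than $0$, then some real linear combination of them is positive definite. The QNR of a real matrix is still formed with complex vectors.

\begin{theo}\label{thm:real}
Let $\A$ be real and $n_1,n_2\geq2$. Then $W^2(\A)$ splits if and only if the set
\begin{equation*}
  \mathcal G=\big\{\mu\in\R\bigm|\Re\big(J_t(\A-\mu)\big)\text{ is positive or negative definite for some }t>0\big\}
\end{equation*}
is nonempty. In this case $\mathcal G$ is a bounded open interval $(\mu_-,\mu_+)$, and the components $W_\pm$ satisfy
\begin{equation}\label{eq:strip}
  \mu_-\in W_-\subset\{\Re\lambda\leq\mu_-\},\qquad \mu_+\in W_+\subset\{\Re\lambda\geq\mu_+\}.
\end{equation}
In particular, a vertical line separates them, and their distance is $\mu_+-\mu_-$.
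\end{theo}

\begin{proof}
If $\mathcal G\neq\varnothing$, then $W^2(\A)$ splits by Proposition~\ref{prop:lmi}. Suppose now that it splits. The set $\Sp_\R$ of real pairs in $\Sp$ is connected since $n_1,n_2\geq2$. For the same reason every real unit vector $x$, and likewise every real unit vector $y$, belongs to a pair in $\Sp_\R$ for which $M_{x,y}$ is triangular: take $y\perp Cx$ or $x\perp By$, respectively.

On $\Sp_\R$ the function $\Phi$ is real, has no zero by Lemma~\ref{lem:one}, and equals $(a_x-d_y)^2$ at triangular pairs. So it is positive, and $M_{x,y}$ has two distinct real eigenvalues. As $(x,y)$ runs through $\Sp_\R$, the smaller and the larger one sweep out compact intervals $I_-$ and $I_+$. By Lemma~\ref{lem:one} these lie in different components, which we call $W_-$ and $W_+$. Hence
\begin{equation*}
  \mu_-\coloneqq\max I_-<\min I_+\eqqcolon\mu_+.
\end{equation*}
Proposition~\ref{prop:lmi} shows that $\mathcal G\subset(\mu_-,\mu_+)$.

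Conversely, let $\mu\in(\mu_-,\mu_+)$. Then $\det(M_{x,y}-\mu)<0$ on $\Sp_\R$, and thus
\begin{equation}\label{eq:tri}
  (a_x-\mu)(d_y-\mu)<0\quad\text{for all triangular pairs in }\Sp_\R.
\end{equation}
In particular, $a_x\neq\mu$ and $d_y\neq\mu$ for all real unit vectors $x$ and $y$. Consider the quadratic forms
\begin{equation*}
  Q_1(u,v)=\langle(A-\mu)u+Bv,u\rangle,\qquad Q_2(u,v)=\langle Cu+(D-\mu)v,v\rangle
\end{equation*}
on $\R^{n_1}\oplus\R^{n_2}$. We have just seen that they have no common zero in which exactly one of $u,v$ vanishes. A common zero with $u,v\neq0$ would make $(\norm u,\norm v)^\top$ a null vector of $M_{x,y}-\mu$ for $x=u/\norm u$, $y=v/\norm v$, which is impossible too. By the theorem of Finsler and Calabi, $\omega_1Q_1+\omega_2Q_2$ is positive definite for some $\omega_1,\omega_2\in\R$. Evaluating it at $(x,0)$ and $(0,y)$ and using \eqref{eq:tri}, we find $t\coloneqq-\omega_2/\omega_1>0$. The real symmetric matrix of this form is $\omega_1\Re(J_t(\A-\mu))$, so $\mu\in\mathcal G$.

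Thus $\mathcal G=(\mu_-,\mu_+)$. By Proposition~\ref{prop:lmi} the strip $\mu_-<\Re\lambda<\mu_+$ misses $W^2(\A)$. Since $W_\pm$ is connected and contains $\mu_\pm$, \eqref{eq:strip} follows.
\end{proof}

\begin{remark}
For fixed $\mu$ the smallest eigenvalue of $\pm\Re(J_t(\A-\mu))$ is a concave function of $t$. Testing whether $\mu\in\mathcal G$ therefore amounts to two concave maximizations in one variable.
\end{remark}

\subsection{Doubled Matrices}

For a complex block matrix $\A$ let $\A^{(2)}$ be the matrix with blocks $A\oplus A$, $B\oplus B$, $C\oplus C$ and $D\oplus D$, acting in $\C^{2n_1}\oplus\C^{2n_2}$.

\begin{theo}\label{thm:double}
$W^2(\A^{(2)})$ splits if and only if $\A$ satisfies \eqref{eq:lmi} for some $\alpha,\mu\in\R$ and $t>0$. In this case a line separates the components.
\end{theo}

\begin{proof}
If $\A$ satisfies \eqref{eq:lmi}, then so does $\A^{(2)}$, and Proposition~\ref{prop:lmi} applies. Conversely, let $W^2(\A^{(2)})$ have the components $W_1$ and $W_2$. The vectors $(x,0)\in\C^{2n_1}$ and $(0,y)\in\C^{2n_2}$ produce the matrix $\diag(a_x,d_y)$. By Lemma~\ref{lem:one} we may therefore assume $W(A)\subset W_1$ and $W(D)\subset W_2$.

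Let $P_j$ be the orthogonal projection of $\C^n$ onto the summand $\C^{n_j}$. For $Z\in\Den_n$ put $p_j=\tr P_jZ$, $q_j=\tr P_j\A Z$ and $\lambda(Z)=q_1+q_2$. For $s\in[0,1]$ consider the convex set
\begin{equation*}
  \Z_s=\{Z\in\Den_n\mid p_1=s,\ (1-s)q_1=sq_2\}.
\end{equation*}
On $\Z_s$ we have $q_j=\lambda(Z)p_j$ for $j=1,2$. We claim that $\lambda(\Z_s)\subset W^2(\A^{(2)})$.

Prescribing $p_1,p_2,q_1,q_2$ imposes six real linear conditions. If $Z\in\Z_s$ has rank at least three, the Hermitian matrices with range in $\ran Z$ form a space of dimension at least nine. We can then move $Z$ along a line in this space, keeping these values, until its rank drops. So we may assume $Z=z_1z_1^*+z_2z_2^*$ with $z_k=(u_k,v_k)\in\C^{n_1}\oplus\C^{n_2}$. Put $u=(u_1,u_2)$ and $v=(v_1,v_2)$. If $0<s<1$, the equations $q_j=\lambda(Z)p_j$ say that $(\norm u,\norm v)^\top$ is an eigenvector, with eigenvalue $\lambda(Z)$, of the $2\times2$ matrix formed from $\A^{(2)}$ with $u/\norm u$ and $v/\norm v$. If $s=1$, then $v=0$ and $\lambda(Z)\in W(A)$ by convexity of $W(A)$. Likewise $\lambda(Z)\in W(D)$ if $s=0$. This proves the claim.

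The sets $T_j=\{s\in[0,1]\mid\lambda(\Z_s)\cap W_j\neq\varnothing\}$ are closed by compactness, and they are disjoint because $\lambda(\Z_s)$ is convex. Moreover, $1\in T_1$ and $0\in T_2$. They cannot cover $[0,1]$, so $\Z_s=\varnothing$ for some $s\in(0,1)$. With $t=s/(1-s)$ this means that the compact convex set
\begin{equation*}
  \{(\tr J_t\A Z,\ \tr J_tZ)\mid Z\in\Den_n\}\subset\C\times\R
\end{equation*}
does not contain the origin. A separating hyperplane provides $\omega\in\C$ and $\nu\in\R$ with $\Re(J_t(\omega\A-\nu))>0$. Here $\omega\neq0$ since $J_t$ is indefinite, and division by $|\omega|$ gives \eqref{eq:lmi}.
\end{proof}

\section{Interlocking Components}\label{sect:interlock}

We now construct matrices whose QNR splits although no line separates its components. Splitting will be verified with the following lemma.

\begin{lemma}\label{lem:touch}
Suppose that $\Re\det(\lambda-M_{x,y})\geq0$ for all $\lambda\in\R$ and $(x,y)\in\Sp$, and that every $M_{x,y}$ has a nonreal eigenvalue. Let $E_+$, respectively $E_-$, be the set of real numbers that are an eigenvalue of some $M_{x,y}$ whose other eigenvalue has negative, respectively positive, imaginary part. If $E_+\cap E_-=\varnothing$, then $W^2(\A)$ splits into components $W_\pm$ with
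\begin{equation}\label{eq:touch}
  W_\pm\subset\{\pm\Im\lambda\geq0\},\qquad W_\pm\cap\R=E_\pm.
\end{equation}
\end{lemma}

\begin{proof}
For $0<s\leq1$ the monic polynomial $(1-s)\det(\lambda-M_{x,y})+s(\lambda^2+1)$ has no real zero. Like $\lambda^2+1$, it therefore has one zero on either side of $\R$. Letting $s\to0$, we see that the eigenvalues of $M_{x,y}$ can be labeled so that $\Im\lambda_-\leq0\leq\Im\lambda_+$. At least one inequality is strict, so $\lambda_\pm$ are continuous on $\Sp$. Their ranges $W_\pm$ are compact and connected and satisfy \eqref{eq:touch}. In particular, they are disjoint.
\end{proof}

Let $t_1,\dots,t_m$ be distinct real numbers, $T=\diag(t_1,\dots,t_m)$, $s_1,\dots,s_m\in\R$ and $\delta\in\C$. Let $f,h\in\C^m$ be such that $R=fh^*$ has the diagonal entries
\begin{equation}\label{eq:Rjj}
  R_{jj}=s_j-t_j^2+\iu t_j(1+s_j).
\end{equation}
With $H=T^2+\Re R$ we define a block matrix in $\C^m\oplus\C^2$ by
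\begin{equation}\label{eq:model}
  A=2T-\iu H,\qquad B=fe_1^*,\qquad C=e_1h^*,\qquad D=\diag(\iu,\delta).
\end{equation}
Writing $\tau=|y_1|^2$, we have $d_y=\tau\iu+(1-\tau)\delta$ and $b_{y,x}c_{x,y}=\tau\langle Rx,x\rangle$, so that
\begin{equation*}
  \det(\lambda-M_{x,y})=\tau\big((\lambda-a_x)(\lambda-\iu)-\langle Rx,x\rangle\big)+(1-\tau)(\lambda-a_x)(\lambda-\delta).
\end{equation*}
For $\lambda\in\R$ this gives
\begin{equation}\label{eq:realpart}
  \Re\det(\lambda-M_{x,y})=\tau\norm{(\lambda-T)x}^2+(1-\tau)\langle N(\lambda)x,x\rangle,
\end{equation}
where $N(\lambda)=(\lambda-\Re\delta)(\lambda-2T)+(\Im\delta)H$. Furthermore, $H_{jj}=s_j$. Hence $M_{e_j,e_1}$ has trace $2t_j+\iu(1-s_j)$ and determinant $t_j^2+\iu t_j(1-s_j)$, and its eigenvalues are
\begin{equation}\label{eq:pair}
  t_j\quad\text{and}\quad t_j+\iu(1-s_j).
\end{equation}

\begin{theo}\label{thm:interlock}
Let $E_+,E_-\subset\R$ be disjoint finite sets with $m\geq2$ elements in total. Then there is a complex block matrix with $n_1=m$ and $n_2=2$ whose QNR splits into components $W_\pm$ satisfying \eqref{eq:touch}.
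\end{theo}

\begin{proof}
Let $E_+\cup E_-=\{t_1,\dots,t_m\}$ and $\eps=1/(20m)$. Since $W^2(\kappa\A+\nu)=\kappa W^2(\A)+\nu$ for $\kappa>0$ and $\nu\in\R$, we may assume $|t_j-1|\leq\eps$ for all $j$. In \eqref{eq:model} choose $s_j=1\pm\eps$ for $t_j\in E_\pm$, $\delta=3\iu$ and $h=(1,\dots,1)^\top$, and let $f_j$ be the right-hand side of \eqref{eq:Rjj}.

The real and imaginary parts of $f_j-2\iu$ have modulus at most $3\eps+\eps^2$, so $|f_j-2\iu|\leq5\eps$. Because $\Re(2\iu hh^*)=0$, we obtain
\begin{equation*}
  \norm{\Re R}\leq\norm{f-2\iu h}\,\norm h\leq5m\eps=\tfrac14.
\end{equation*}
Together with $\frac34I\leq T^2\leq\frac54I$ this yields $H\geq\frac12I$ and
\begin{equation*}
  N(\lambda)=(\lambda-T)^2-T^2+3H\geq\tfrac14I,\qquad\lambda\in\R.
\end{equation*}
So \eqref{eq:realpart} is nonnegative. It vanishes only if $\lambda=t_j$ and $(x,y)=(e_j,e_1)$ for some $j$, up to unimodular factors, which do not affect the eigenvalues. By \eqref{eq:pair} the other eigenvalue is then $t_j\mp\iu\eps$ for $t_j\in E_\pm$. The assertion follows from Lemma~\ref{lem:touch}.
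\end{proof}

The failure of separation does not depend on the exact contact with the real axis.

\begin{cor}\label{cor:degree}
For every $k\geq1$ there is a nonempty open set of complex block matrices with $n_1=k+2$ and $n_2=2$ whose QNR splits into components that no polynomial of degree at most $k$ separates.
\end{cor}

\begin{proof}
Take the matrix from the preceding proof with $t_1<\dots<t_{k+2}$ belonging alternately to $E_+$ and $E_-$. As $\Sp$ is compact, the QNR of every nearby matrix splits too, and the eigenvalues $\lambda_\pm$ depend continuously on the matrix and on $(x,y)$. Choose disjoint open discs $U_j$ centered at $t_j$. For $t_j\in E_\pm$ choose a compact connected neighborhood $V_j\subset\Sp$ of $(e_j,e_1)$ with $\lambda_\pm(V_j)\subset U_j$. It contains a pair with $|y_1|<1$, and at this pair $\pm\Im\lambda_\pm>0$.

Now replace $A$ by $A+\iu\eta I$. Differentiation of the characteristic equation of $M_{e_j,e_1}$ gives
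\begin{equation*}
  \frac{\mathrm d}{\mathrm d\eta}\lambda_\pm(e_j,e_1)\Big|_{\eta=0}=\frac{\iu(t_j-\iu)}{\iu(s_j-1)}=\pm\frac{t_j-\iu}{\eps},\qquad t_j\in E_\pm.
\end{equation*}
For small $\eta>0$ we thus have $\pm\Im\lambda_\pm(e_j,e_1)<0$. The connected set $\lambda_\pm(V_j)$ then still lies in $U_j$ and has points strictly on both sides of $\R$. These properties persist in a neighborhood of the perturbed matrix. For all matrices in this neighborhood, $W_\pm$ meets $U_j\cap\R$ whenever $t_j\in E_\pm$. A separating polynomial would change sign at least $k+1$ times along $\R$, so its degree would exceed $k$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:lmi} none of these matrices satisfies \eqref{eq:lmi}. Hence Theorem~\ref{thm:double} shows that for them $W^2(\A^{(2)})$ is connected, although $W^2(\A)$ is not.
\end{remark}

\section{Examples}\label{sect:examples}

\begin{example}\label{ex:four}
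A separating line can fail to exist for $n_1=n_2=2$. The matrix
\begin{equation*}
  \A=\left[\begin{array}{cc|cc}
    2-2\iu&-4\iu&1+3\iu&0\\
    -4\iu&16-8\iu&-8-12\iu&0\\ \hline
    1&-2-6\iu&\iu&0\\
    0&0&0&\frac{24}{5}+5\iu
  \end{array}\right]
\end{equation*}
has the form \eqref{eq:model} with $T=\diag(1,8)$, $s_1=2$, $s_2=8$ and
\begin{equation*}
  R=\begin{bmatrix}1+3\iu&16-12\iu\\-8-12\iu&-56+72\iu\end{bmatrix},\qquad H=\begin{bmatrix}2&4\\4&8\end{bmatrix}.
\end{equation*}
For $\lambda\in\R$ the upper left entry of $N(\lambda)$ is $(\lambda-\frac{24}5)(\lambda-2)+10>0$, and
\begin{equation*}
  \det N(\lambda)=\big(\lambda-\tfrac{24}{5}\big)^2\big((\lambda-9)^2+1\big).
\end{equation*}
So $N(\lambda)>0$ except at $\lambda=\frac{24}5$, where it is semidefinite with kernel spanned by $x_0=(2,-1)^\top/\sqrt5$. By \eqref{eq:realpart}, real eigenvalues occur only for the pairs $(e_1,e_1)$, $(e_2,e_1)$ and $(x_0,e_2)$, up to unimodular factors. The corresponding spectra are
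\begin{equation*}
  \{1,\,1-\iu\},\qquad\{8,\,8-7\iu\},\qquad\{\tfrac{24}5,\,\tfrac{24}5+5\iu\}.
\end{equation*}
By Lemma~\ref{lem:touch} the QNR splits, with $1,8\in W_+$ and $\frac{24}5\in W_-$. Thus $W_-$ meets the convex hull of $W_+$.
\end{example}

\begin{example}\label{ex:JVW}
Let $S$ be the $4\times4$ matrix with ones on the superdiagonal and zeros elsewhere, and let
\begin{equation*}
  \A_\beta=\begin{bmatrix}0&I\\-K&\iu(\beta+L)\end{bmatrix},\qquad K=2+S+S^\top,\quad L=5(S-S^\top),\quad\beta>0.
\end{equation*}
The case $\beta=1$ is \cite[Example~4.2]{JVW}, where random sampling shows a gap while the algorithm suggests that there is none. The matrix $-\iu\A_\beta$ has the same QNR as the real matrix $\mathcal B=\big[\begin{smallmatrix}0&I\\K&\beta+L\end{smallmatrix}\big]$, because the diagonal blocks and the products $b_{y,x}c_{x,y}$ agree. Now
\begin{equation*}
  -\Re\big(J_t(\mathcal B-\mu)\big)=\begin{bmatrix}\mu I&\frac12(tK-I)\\\frac12(tK-I)&t(\beta-\mu)I\end{bmatrix}
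\end{equation*}
is definite if and only if $4\mu(\beta-\mu)>\norm{t^{1/2}K-t^{-1/2}I}^2$. The left-hand side has maximum $\beta^2$. The extreme eigenvalues of $K$ are $2\pm\gamma$ with $\gamma=(1+\sqrt5)/2$, so the norm equals
\begin{equation*}
  \max\big\{(2+\gamma)t^{1/2}-t^{-1/2},\ t^{-1/2}-(2-\gamma)t^{1/2}\big\}.
\end{equation*}
The first term increases with $t$, the second decreases, and both equal $\gamma/\sqrt2$ at $t=\frac12$. By Theorem~\ref{thm:real}, $W^2(\A_\beta)$ splits if and only if $\beta>\gamma/\sqrt2\approx1.144$. In particular, it is connected for $\beta=1$.
\end{example}

In the last two examples $n_1=n_2=2$, and we write $s=|x_1|^2$ and $\tau=|y_1|^2$.

\begin{example}\label{ex:sharp}
For $0<\eps\leq\frac14$ let $A=\diag(\eps-2\iu,\eps+\iu)$, $D=\diag(0,-1)$ and $B=C=\frac12e_1e_1^*$. Then \eqref{eq:lmi} holds with $\alpha=0$, $\mu=\eps/2$ and $t=1$, so the QNR splits. We have
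\begin{equation*}
  \Phi=\big(\eps+1-\tau+\iu(1-3s)\big)^2+s\tau.
\end{equation*}
If $|1-3s|\geq\frac14$, then $|\Im\Phi|\geq\eps/2$. Otherwise $s>\frac14$ and $\Re\Phi\geq(1-\tau)^2+\frac\tau4-\frac1{16}\geq\frac{11}{64}$. Hence $g^2\geq\eps/2$, while $G^2\leq7$. For $\tau=1$ and $s$ running from $0$ to $1$, the argument of $\Phi$ moves from $\pi-O(\eps)$ through $0$ to $-\pi+O(\eps)$. By \eqref{eq:adm}, all admissible angles lie within $O(\eps)=O(g^2/G^2)$ of a multiple of $\pi$. So \eqref{eq:length} is optimal up to a constant factor as $\eps\to0$.
\end{example}

\begin{example}\label{ex:connected}
The hypothesis of Theorem~\ref{thm:angle} is strictly weaker than splitting, even for real symmetric matrices. For $A=\diag(0,2)$, $D=\diag(1,-1)$ and $B=C=e_1e_1^*$ we have $\Phi=(3-2s-2\tau)^2+4s\tau>0$, so $\alpha=0$ is admissible. But $0$ is the larger eigenvalue for $(s,\tau)=(1,0)$ and the smaller one for $(s,\tau)=(0,\frac12)$. The ranges of $\lambda_+$ and $\lambda_-$ therefore intersect, and the QNR is connected.
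\end{example}

\end{document}
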